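# The Polynomial-Time Approximation Threshold of Class Count Spread Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well one can search for a feature subset under the **class count spread** measure, which Helman and Bhangoo proved NP-hard to optimize. For a database of $n$ transactions, we show that a simple polynomial-time algorithm comes within a factor $n$ of the optimum. We then show that the exponent cannot be lowered. Assuming the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm comes within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. Under the same hypothesis, neither does any algorithm that takes time $2^{O((\log L)^{2-\eta})}$ on inputs of length $L$, for fixed $\eta>0$.

The reduction does not use the PCP theorem. It builds a database whose spread measures the overlap of two linear codes, and it encodes satisfiability by equations in unknown rational functions. A second, deterministic reduction excludes the ratio $n^{\delta(n)}$ for every computable $\delta$ decreasing to zero, assuming FPT $\ne$ W[1].

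## 1 Introduction

We are given a table whose $n$ rows are **transactions** and whose $D$ columns are **features**. A subset $\Pi$ of the features sorts the transactions into **classes**, two transactions sharing a class when they agree throughout $\Pi$. If the nonempty classes have counts $c_1,\dots,c_r$, the **spread** of $\Pi$ is

$$spread(\Pi)=\sum_{i<j}|c_i-c_j|.$$

The task is to find a subset of large spread.

The task comes from **information prioritization**, and in particular from computer intrusion detection. A detector trained only on mundane data can rank a new transaction by the rarity of its class, and this ranking is informative only when the class counts differ. Helman and Bhangoo [12] accordingly score feature subsets by a family of **$\theta$-separation measures**, of which spread is the basic case. They prove that maximizing spread is NP-hard. Their experiments use exhaustive search, and they propose greedy search, simulated annealing and neighborhood search for larger applications.

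We ask what any efficient search can guarantee, and we obtain three results.

1. It suffices to try, for each pair of transactions, the set of features on which the pair agrees. One of these sets has spread within a factor $n$ of the optimum.

2. Under the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm improves this factor to $n^{1-\varepsilon}$. Spread never exceeds $n^2$, and we show that it is hard to tell an optimum of at least $n^{2-\varepsilon}$ from one of at most $n^{1+\varepsilon}$.

3. If FPT $\ne$ W[1], no deterministic polynomial-time algorithm attains $n^{\delta(n)}$ for a computable $\delta$ decreasing to zero.

Section 2 gives the definitions and reviews earlier work. Section 3 states the results, Section 4 describes the main construction, and Section 5 lists questions that remain. Appendix 1 collects the notation, and Appendix 2 contains all proofs.

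## 2 Summary of Theoretical Background

### 2.1 The Search Problem

We study the optimization form of the class count spread maximization problem (CSMP) of [12].

INSTANCE: A database of $n$ transactions over $D$ features, written out in $L$ bits.

OBJECTIVE: Find a feature subset $\Pi$ maximizing $spread(\Pi)$.

We write $OPT$ for the maximum. An algorithm has **ratio** $\rho(n)$ if, for all sufficiently large $n$, it returns a subset of spread at least $OPT/\rho(n)$. A randomized algorithm must do so with probability at least $2/3$. Logarithms are to base 2.

### 2.2 The Complexity Assumption

The **randomized Almost-Exponential Time Hypothesis** (randomized Almost-ETH) asserts that for no $\gamma>0$ can 3SAT on $m$ clauses be decided with bounded error in time $2^{O(m^{1-\gamma})}$. Manurangsi [16] introduced Almost-ETH after the refutation of the original Exponential Time Hypothesis in 2026. Azar, Panigrahi and Vardi [4] use the randomized form. Both papers note that counting clauses and counting variables give equivalent hypotheses.

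### 2.3 Earlier Work

The NP-completeness proof in [12] starts from the singleton reduction problem of Helman and Liepins [13], and concerns exact optimization. We know of no published approximation algorithm or inapproximability bound for CSMP.

The closest approximation result we know is due to Chen, Esfandiari, Fu, Mirrokni and Yu [9]. They select a prescribed number of features to maximize a normalized area under the ROC curve. Their objective has the algebraic form of $\theta$-separation, but both processes are part of the input. They reduce from densest subgraph, for which Almost-ETH gives a subpolynomial hardness factor [16]. In CSMP only one process is sampled and the number of features is free.

Several of our tools are borrowed.

- Agreement sets come from the theory of functional dependencies [5]. Our inclusion–exclusion step is a local form of the distance invariance of quasi-uniform codes, due to Chan, Grant and Britz [8].
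- Reductions of size about $2^{\sqrt m}$ were popularized in [1]. Routing a formula along affine maps and dividing by a vanishing polynomial are techniques from short PCPs [7, 17]. Vector-valued encodings of this kind appear in [11], and inner products of polynomial vectors in [2, 3].
- Lemma 4 uses the key equation of Welch and Berlekamp [20]. Controlling poles by equations is familiar from Hilbert's tenth problem for function fields [18], and our equations (3) iterate the Cartier operator.
- Our use of doubling scales resembles that in the hardness of unique coverage [10].
- Theorem 3 adapts the gap-creating methods of [14, 15].

## 3 Approximability of the Spread Measure

The **agreement set** $Ag(i,l)$ is the set of features on which transactions $i$ and $l$ have equal values. We allow $i=l$.

**Theorem 1:** Some agreement set has spread at least $OPT/n$. Hence CSMP has a deterministic polynomial-time algorithm of ratio $n$.

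Proof: Given in Appendix 2, Part I.

Our main result shows that this guarantee is essentially the best available.

**Theorem 2:** Assume randomized Almost-ETH. The following hold even for randomized algorithms.

(a) For all constants $\varepsilon,\eta>0$, no algorithm for CSMP with running time $2^{O((\log L)^{2-\eta})}$ has ratio $n^{1-\varepsilon}$.

(b) No polynomial-time algorithm for CSMP has ratio $n^{1-125/\log\log n}$.

Proof: Given in Appendix 2, Part V.

The theorem follows from an unconditional reduction.

**Proposition:** There is a randomized algorithm that takes a 3-CNF formula $\varphi$ with $m\ge2$ clauses and an integer $R\ge1$, and outputs a database of $n$ transactions in time $n^{O(1)}$, where

$$\sqrt m\le\log n=O(R^2\,2^R\sqrt m\,\log^4m).$$

With probability at least $0.9$,

- $OPT\ge n^{2-1/R}$ if $\varphi$ is satisfiable, and
- $OPT\le n^{1+30/R}$ if $\varphi$ is unsatisfiable.

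Proof: Given in Appendix 2, Parts II–V.

Thus a polynomial-time algorithm of ratio $n^{1-\varepsilon}$ would decide 3SAT in randomized time $2^{O(\sqrt m\log^4m)}$, far below what the hypothesis permits. The bound covers each search heuristic proposed in [12] when that heuristic is limited to polynomial time. It concerns the worst case, and does not predict behavior on typical data.

The lower bound extends to versions with a constraint on the number of features.

**Corollary 1:** Theorem 2 remains true under each of the constraints $|\Pi|\le K$, $|\Pi|=K$ and $|\Pi|\ge K$, where $K$ is part of the input. Under the last constraint, ratio $n$ is attainable in polynomial time.

Proof: Given in Appendix 2, Part V.

**Corollary 2:** Theorem 2 remains true for maximizing either of the measures $M_2$ and $M_3$ of [12], with the uniform surrogate, subject to $|\Pi|=K$.

Proof: Given in Appendix 2, Part V.

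A weaker bound follows without randomization from the standard assumption of parameterized complexity.

**Theorem 3:** Let $\delta(n)$ be a computable, rational-valued, nonincreasing function tending to zero. If a deterministic polynomial-time algorithm for CSMP has ratio $n^{\delta(n)}$, then FPT $=$ W[1].

Proof: Given in Appendix 2, Part VI.

## 4 Constructing the Hard Databases

The main difficulty is that an unsatisfiable formula must leave *every* feature subset with small spread. A subset with many classes must therefore have almost perfectly equal counts.

### 4.1 Spread as Overlap

Every projection of a linear code has equal counts. We stack codes whose projections always have equal sizes. The counts then differ only where two of the projected codes overlap, so spread measures the size of that overlap.

### 4.2 Overlap as a Test

We encode an assignment by a vector $Y(x)$ of about $\sqrt m$ polynomials, each of degree about $\sqrt m$. A feature claims values of $Y$ at three arguments. At a claimed value $Y(a)=y$, one code records $z(a)$ for a polynomial $z$, and the other records $\sum_jv_j(a)y_j$ for a vector $v$ of polynomials.

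For true claims, the choice $z=\sum_jv_jY_j$ makes the two records agree. Conversely, a large overlap on many claims forces those claims to come from rational functions.

### 4.3 Excluding Poles

Rational functions defeat the usual encoding of constraints. To say that $Q$ vanishes at the roots of $V$, one writes $Q=VZ$, but this equation always has a rational solution $Z$. We add equations, valid in characteristic two, that rule out the offending poles.

### 4.4 Combining Scales

A test using polynomials of degree $t$ is sound only when the number of claimed arguments is a sufficiently large multiple of $t$. When that number is far below $t$, the overlap is small for lack of dimension. The test can therefore be fooled only when the number is comparable to $t$. We run $R$ tests at doubling scales and give them equal weight. Any one feature subset fools only a constant number of them.

## 5 Future Work

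The results leave several questions open.

- **Weakening the assumption.** We do not know whether the Proposition can be derandomized, or whether FPT $\ne$ W[1] alone excludes ratio $n^{1-\varepsilon}$.
- **Bounding the domains.** The feature domains in our constructions grow with $n$. We have not determined the threshold for binary features.
- **Treating the other measures.** We do not treat the independence surrogate, or $M_2$ and $M_3$ without a cardinality constraint. For the constraints $|\Pi|\le K$ and $|\Pi|=K$ we prove only the lower bound.

## Appendix 1: Terminology and Notation

$n$, $D$, $L$ – The number of transactions, the number of features, and the input length.

$\varphi$, $m$ – A 3-CNF formula and its number of clauses.

$H$, $k$, $g$ – A field of characteristic two, its order, and a generator of its multiplicative group.

$\Sigma$ – The three maps $x\mapsto x$, $x\mapsto x+1$ and $x\mapsto gx$.

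$b$ – The number of unknown functions in the encoding of $\varphi$.

$R$, $t$, $T$ – The number of scales, a scale, and the largest scale.

$F$, $q$ – An extension field of $H$ and its order.

$F[x]_{<t}$ – The polynomials over $F$ of degree less than $t$.

$\omega(\Pi)$ – The dimension of the overlap of the two codes on $\Pi$.

## Appendix 2: Technical Details

### I. Proof of Theorem 1

Assume $OPT>0$, and let $\Pi^*$ be optimal. Among the supersets of $\Pi^*$ with positive spread, choose $\Pi$ maximal under inclusion. We first show that $\Pi$ is an agreement set.

For a transaction $i$ and a feature set $\Pi'$, let $c_i(\Pi')$ be the count of the class of $i$. Let $e_i(\Pi')$ be the number of transactions $l$ with $Ag(i,l)=\Pi'$. Then $c_i(\Pi')$ is the sum of $e_i$ over the supersets of $\Pi'$, so inclusion–exclusion gives

$$e_i(\Pi)=\sum_{\Pi'\supseteq\Pi}(-1)^{|\Pi'\setminus\Pi|}c_i(\Pi').$$

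Choose $i,j$ with $c_i(\Pi)>c_j(\Pi)$. Every proper superset $\Pi'$ of $\Pi$ has spread zero, so $c_i(\Pi')=c_j(\Pi')$. Hence

$$e_i(\Pi)-e_j(\Pi)=c_i(\Pi)-c_j(\Pi)>0,$$

and $\Pi=Ag(i,l)$ for some $l$.

Let $\Pi$ have $r$ classes and $\Pi^*$ have $r^*$ classes. Since $\Pi\supseteq\Pi^*$, we have $r\ge r^*$. If exactly $a$ classes of $\Pi$ have the smallest count, then $0<a<r$, and

$$spread(\Pi)\ge a(r-a)\ge r-1.$$

Bounding each difference of counts by their sum gives $spread(\Pi^*)\le(r^*-1)n$. Therefore $spread(\Pi)\ge OPT/n$. There are at most $n^2$ agreement sets, and each can be evaluated in polynomial time. QED

### II. A Database from Two Linear Codes

Let $X$ and $W$ be finite vector spaces over a field $F$ of order $q$. Suppose that each feature $f$ comes with linear maps $A_f:X\to F^d$ and $B_f:W\to F^d$. Write $A_\Pi=(A_f)_{f\in\Pi}$ and $B_\Pi=(B_f)_{f\in\Pi}$, and put

$$\omega(\Pi)=\dim(\operatorname{im}A_\Pi\cap\operatorname{im}B_\Pi).$$

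Form a database with three blocks. Each block has one transaction for every $(z,w)\in X\times W$, so $n=3|X||W|$. In the three blocks, feature $f$ takes the respective values

$$(0,A_fz,B_fw),\qquad(0,B_fw,A_fz),\qquad(1,A_fz,B_fw).$$

**Lemma 1:** Every nonempty $\Pi$ satisfies

$$\tfrac13\,n\,q^{2\omega(\Pi)}\le spread(\Pi)\le n\,q^{2\omega(\Pi)}.$$

Proof: Put $I=\operatorname{im}A_\Pi$, $I'=\operatorname{im}B_\Pi$ and $p=|I||I'|$. By linearity, each block takes $p$ distinct values on $\Pi$, each exactly $n/(3p)$ times.

The value sets of the first two blocks are $I\times I'$ and $I'\times I$. Their intersection is $(I\cap I')^2$, of size $s=q^{2\omega(\Pi)}\le p$. The third block shares no value with either.

There are thus $s$ classes of count $2n/(3p)$ and $3p-2s$ classes of count $n/(3p)$. The spread is $s(3p-2s)\,n/(3p)$, and $p\le3p-2s\le3p$. QED

### III. Encoding a Formula by Rational Functions

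Let $k=2^\kappa$ be the least power of two with $k^2\ge4m$. Then $4\le k<4\sqrt m$. Let $H$ be the field of order $k$, and let $g$ generate its multiplicative group. Let $\Sigma$ consist of the maps $x\mapsto x$, $x\mapsto x+1$ and $x\mapsto gx$.

A **condition** on unknown functions $\xi_j:H\to\{0,1\}$ is a requirement

$$Q\bigl(h,\xi_{j_1}(\sigma_1h),\xi_{j_2}(\sigma_2h),\xi_{j_3}(\sigma_3h)\bigr)=0\quad\text{for all }h\in H,$$

where $\sigma_i\in\Sigma$ and $Q:H\times\{0,1\}^3\to\{0,1\}$ is arbitrary. By interpolation, we regard $Q$ as a polynomial over $H$ of degree less than $k$ in its first argument and at most one in each other argument.

We use the following theorem of Beneš [6]; see also Waksman [19]. An **exchange** on the cube $\{0,1\}^r$ picks one coordinate direction, swaps some of the pairs of points adjacent in that direction, and fixes all other points. *Every permutation of the cube is a product of $2r-1$ exchanges, which can be found in time polynomial in $2^r$.*

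**Lemma 2:** In polynomial time one can construct $O(k\kappa^2)$ conditions on $O(k\kappa^2)$ unknown functions that are solvable if and only if $\varphi$ is satisfiable.

Proof: Repeat literals so that each clause has exactly three. Let $J=\{0,1\}^\kappa$, and regard an array $\xi:J\times H\to\{0,1\}$ as $k$ functions $\xi_j$. Choose $k/4$ disjoint triples in $J$. Since $k^2/4\ge m$, we can give each clause its own pair consisting of a triple and an element of $H$. The three corresponding positions hold the clause's variable occurrences. One condition per triple says that all clauses are satisfied.

Let $\pi$ permute the occurrences of each variable cyclically and fix the unused positions. It remains to express $\xi\circ\pi=\xi$.

The basis $1,g,\dots,g^{\kappa-1}$ of $H$ makes $J\times H$ a cube of dimension $2\kappa$, so $\pi$ is a product of $4\kappa-1$ exchanges. Let $\mu(j,h)=(j,gh)$. An exchange in direction $g^i$ has the form $\mu^i\tau\mu^{-i}$, where $\tau$ is an exchange in direction $1\in H$. Hence $\pi=\pi_1\cdots\pi_\ell$ with $\ell=O(\kappa^2)$, where each factor is $\mu$, $\mu^{-1}$, an exchange in a direction of $J$, or an exchange in direction $1$.

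Introduce arrays $\xi^0=\xi,\xi^1,\dots,\xi^\ell$, and require $\xi^i=\xi^{i-1}\circ\pi_i$ and $\xi^\ell=\xi^0$. Each requirement is a set of $k$ conditions, one for each $j\in J$:

- For $\mu$, we require $\xi^i_j(h)=\xi^{i-1}_j(gh)$.
- For $\mu^{-1}$, we require $\xi^i_j(gh)=\xi^{i-1}_j(h)$.
- For an exchange, $\xi^i_j(h)$ must equal either $\xi^{i-1}_j(h)$ or the adjacent entry, the choice being a known function of $h$. The adjacent entry is $\xi^{i-1}_{j'}(h)$ for a fixed $j'$, or $\xi^{i-1}_j(h+1)$. QED

An **identity** in unknowns $Y_1,\dots,Y_b$ is an equation

$$E\bigl(x,Y_{j_1}(\sigma_1x),\dots,Y_{j_4}(\sigma_4x)\bigr)=0,$$

where $\sigma_i\in\Sigma$, and $E$ is a polynomial over $H$ of degree at most $k$ in $x$ and at most two in each other argument.

**Lemma 3:** In polynomial time one can construct a system of identities in $b$ unknowns, with $3k\le b=O(k\kappa^3)$, such that:

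(i) if $\varphi$ is satisfiable, the system has a solution in $H[x]_{<b}$ with $Y_1=1$;

(ii) if the system has a solution in rational functions over a finite extension of $H$, then $\varphi$ is satisfiable.

Proof: Put $V=x^k+x$. Its roots are the elements of $H$, and its derivative is $V'=1$. For each unknown function $\xi_j$ of Lemma 2, introduce unknowns $P_j,C_j$ and the identity

$$VP_j+xP_j^2=C_j^2.\tag{1}$$

For each condition, introduce fresh unknowns $Z_i,S_i$ and the identities

$$Q\bigl(x,P_{j_1}(\sigma_1x),P_{j_2}(\sigma_2x),P_{j_3}(\sigma_3x)\bigr)=VZ_0,\tag{2}$$

$$Z_i=S_i^2+xZ_{i+1}^2\quad(0\le i\le\kappa+2),\qquad Z_{\kappa+3}=0.\tag{3}$$

Add an unknown $Y_1$ with the identity $Y_1=1$. Add unused unknowns if necessary so that $b\ge3k$.

*Proof of (i).* Take a solution $(\xi_j)$ of the conditions. For $h\in H$, put $p_h=1+(x+h)^{k-1}$, which is the indicator of $h$ on $H$. Since $V=(x+h)p_h$ and $p_h'=(x+h)^{k-2}$, we have $Vp_h'=p_h^2+p_h$.

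Let $P_j=\sum_{h:\xi_j(h)=1}p_h$. This polynomial agrees with $\xi_j$ on $H$. Squaring is additive in characteristic two, so $VP_j'=P_j^2+P_j$. The left side of (1) therefore has derivative $P_j+VP_j'+P_j^2=0$. It contains only even powers of $x$, and so is the square of a polynomial $C_j$ of degree less than $k$.

The left side of (2) vanishes on $H$ and has degree less than $4k$. Hence $Z_0$ can be taken to be a polynomial of degree less than $3k$. Separating even and odd powers writes any polynomial $Z_i$ as $S_i^2+xZ_{i+1}^2$. If $\deg Z_i<2e$, then $S_i$ and $Z_{i+1}$ have degree less than $e$. Since $\deg Z_0<2^{\kappa+2}$, the polynomial $Z_{\kappa+2}$ is constant, and $Z_{\kappa+3}=0$. All degrees are less than $3k\le b$.

*Proof of (ii).* Take a rational solution, and fix $h\in H$. Differentiating (1) gives

$$P_j^2+P_j=VP_j'.$$

If $P_j$ had a pole of order $e\ge1$ at $h$, the left side would have a pole of order $2e$ and the right side one of order at most $e$. So $P_j$ has no pole at $h$, and evaluating there gives $P_j(h)\in\{0,1\}$. Define $\xi_j(h)=P_j(h)$.

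Suppose that some condition fails at $h$. The left side of its identity (2) is then finite and nonzero at $h$, so $Z_0$ has a pole of order exactly one there. Differentiating (3) gives $Z_i'=Z_{i+1}^2$. If $Z_i$ has a pole of order exactly one at $h$, then $Z_i'$ has one of order exactly two, so $Z_{i+1}$ has one of order exactly one. By induction $Z_{\kappa+3}$ has a pole, contrary to (3). Thus every condition holds, and $\varphi$ is satisfiable. QED

### IV. The Features and Their Overlap

The **scales** are the $R$ numbers $t=2^ib$ with $1\le i\le R$. Put $T=2^Rb$. Let $q$ be the least power of $k$ that is at least $2T$, and let $F\supseteq H$ be the field of order $q$.

A **view** consists of a **center** $\alpha\in F$ and three vectors $y^\sigma\in F^b$, one for each $\sigma\in\Sigma$, such that

$$E\bigl(\alpha,y^{\sigma_1}_{j_1},\dots,y^{\sigma_4}_{j_4}\bigr)=0$$

for every identity of Lemma 3. Its **points** are the three pairs $(\sigma\alpha,y^\sigma)$. The features of our database are the views. There are at most $q^{3b+1}\le q^{4b}$ of them.

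For a set $\Pi$ of views and a scale $t$, let $U_t(\Pi)$ be the subspace of those $v\in(F[x]_{<t})^b$ for which some $z\in F[x]_{<t+b}$ satisfies

$$z(a)=\sum_{j=1}^bv_j(a)y_j\quad\text{at every point }(a,y)\text{ of every view in }\Pi.$$

**Lemma 4:** If $\varphi$ is unsatisfiable and $\Pi$ has at least $17t$ distinct centers, then $U_t(\Pi)$ has codimension at least $t$.

Proof: Suppose that the codimension is less than $t$. For each $j$, the vectors supported on coordinate $j$ form a space of dimension $t$, which must meet $U_t(\Pi)$ nontrivially. So there are polynomials $w_j\ne0$ and $z_j$, both of degree less than $2t$, with $z_j(a)=w_j(a)y_j$ at every point $(a,y)$. We show that the functions $Y_j=z_j/w_j$ satisfy every identity, contradicting Lemma 3(ii).

Fix an identity $E$. By its degree bounds,

$$\bar E(x,u,s)=(s_1s_2s_3s_4)^2\,E(x,u_1/s_1,\dots,u_4/s_4)$$

is a polynomial. Substitute $u_i=z_{j_i}(\sigma_ix)$ and $s_i=w_{j_i}(\sigma_ix)$ to obtain a polynomial $G(x)$ of degree less than $k+16t\le17t$.

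At the center $\alpha$ of any view in $\Pi$, these substitutions satisfy $u_i=s_iy^{\sigma_i}_{j_i}$. Therefore

$$G(\alpha)=(s_1s_2s_3s_4)^2\,E\bigl(\alpha,y^{\sigma_1}_{j_1},\dots,y^{\sigma_4}_{j_4}\bigr)=0.$$

The first equality is an instance of a polynomial identity, so it holds even if some $s_i$ is zero. Thus $G$ has at least $17t$ roots and is the zero polynomial. Dividing by the nonzero polynomial $\prod_iw_{j_i}(\sigma_ix)^2$ proves the claim. QED

For each scale $t$, choose a uniformly random linear map $\Gamma_t:F^t\to(F[x]_{<t})^b$. This is the only randomness in the reduction. Given $\Pi$, define two codes, each with one coordinate for every point $(a,y)$ of every view in $\Pi$:

$$\mathcal A_t(\Pi)=\bigl\{(z(a))_{(a,y)}:z\in F[x]_{<t+b}\bigr\},$$

$$\mathcal B_t(\Pi)=\Bigl\{\Bigl(\sum_j(\Gamma_tw)_j(a)\,y_j\Bigr)_{(a,y)}:w\in F^t\Bigr\}.$$

Let $\omega_t(\Pi)$ be the dimension of their intersection.

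**Lemma 5:** With probability at least $0.9$:

(i) if $\varphi$ is satisfiable, some set $\Pi^*$ of exactly $q$ views has $\omega_t(\Pi^*)=t$ at every scale;

(ii) if $\varphi$ is unsatisfiable, every set $\Pi$ of views has $\sum_t\omega_t(\Pi)/t\le30$.

Proof: Since $q\ge2^{R+1}b$ and $b\ge12$, we have $R/(q-1)<0.1$. It therefore suffices to bound the failure probability at each scale by $1/(q-1)$.

*Proof of (i).* Let $Y$ be the solution from Lemma 3(i). For each $\alpha\in F$, place in $\Pi^*$ the view with center $\alpha$ and $y^\sigma=Y(\sigma\alpha)$. The points of $\Pi^*$ are the pairs $(a,Y(a))$, for all $a\in F$.

For $w\in F^t$, put $z_w=\sum_j(\Gamma_tw)_jY_j$. Its degree is less than $t+b$, and its values form the word of $\mathcal B_t(\Pi^*)$ belonging to $w$. Hence $\mathcal B_t(\Pi^*)\subseteq\mathcal A_t(\Pi^*)$. Since $t+b\le q$, that word is zero only if $z_w=0$. So $\omega_t(\Pi^*)=t$ whenever $w\mapsto z_w$ is injective.

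Fix $w\ne0$. The polynomial $(\Gamma_tw)_1$ is uniform in $F[x]_{<t}$ and independent of the other coordinates, and $Y_1=1$. Thus $z_w=0$ with probability at most $q^{-t}$. There are fewer than $q^t/(q-1)$ lines through the origin in $F^t$, so injectivity fails with probability less than $1/(q-1)$.

*Proof of (ii).* Fix a scale $t$ and put $u=\lceil9\sqrt{bt}\,\rceil$. We claim that, except with probability at most $1/q$,

$$\dim\Gamma_t^{-1}(U_t(\Pi_0))<u\tag{4}$$

for every set $\Pi_0$ of $17t$ views with distinct centers.

This is trivial if $u>t$. Otherwise, fix $\Pi_0$. The map $\Gamma_t$ sends a basis of any fixed $u$-dimensional subspace to independent uniform vectors. By Lemma 4, they all lie in $U_t(\Pi_0)$ with probability at most $q^{-tu}$. Counting reduced echelon forms shows that $F^t$ has at most $2^tq^{u(t-u)}$ such subspaces. So (4) fails for $\Pi_0$ with probability at most $q^{t-u^2}$. There are at most $q^{68bt}$ choices of $\Pi_0$, and $68bt+t-u^2\le-12bt$. This proves the claim.

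Assume (4) at all scales, and let $\Pi$ have $c$ distinct centers. We divide the scales into two groups.

First suppose $17t\le c$. Then $\Pi$ contains a set $\Pi_0$ as above, and $U_t(\Pi)\subseteq U_t(\Pi_0)$. The intersection of the two codes is a linear image of $\Gamma_t^{-1}(U_t(\Pi))$, so $\omega_t(\Pi)\le u-1<9\sqrt{bt}$. These scales contribute to $\sum_t\omega_t(\Pi)/t$ at most

$$9\sum_{i\ge1}2^{-i/2}<22.$$

Now suppose $17t>c$. The points of $\Pi$ have at most $3c$ distinct first coordinates, so $\dim\mathcal A_t(\Pi)\le3c$. Also $\dim\mathcal B_t(\Pi)\le t$. Hence $\omega_t(\Pi)/t\le\min(1,3c/t)$. The quantity $3c/t$ is below $51$ at the smallest such scale and halves at each later one. These scales contribute at most

$$\sum_{i\ge0}\min(1,51/2^i)=6+\tfrac{51}{32}<8.$$

The total is less than $30$. QED

### V. Proofs of the Proposition, Theorem 2 and the Corollaries

**Proof of the Proposition:** Take $T/t$ copies of each scale:

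$$X=\bigoplus_t(F[x]_{<t+b})^{T/t},\qquad W=\bigoplus_t(F^t)^{T/t}.$$

For a view $f$, let $A_f$ list the values $z(a)$, for every component $z$ and each of the three points $(a,y)$ of $f$. In the same order, let $B_f$ list the values $\sum_j(\Gamma_tw)_j(a)y_j$, for every component $w$, using the scale $t$ of that component. Both maps take values in $F^d$, where $d=3(2^R-1)$. Output the database of Part II.

After a common reordering of coordinates, the images of $A_\Pi$ and $B_\Pi$ are the direct sums of $T/t$ copies of each $\mathcal A_t(\Pi)$ and each $\mathcal B_t(\Pi)$, respectively. Hence

$$\omega(\Pi)=T\sum_t\omega_t(\Pi)/t.$$

We have $\dim W=RT$ and $\dim X=RT+T\sum_{i=1}^R2^{-i}$, so

$$q^{2RT}\le n\le3q^{(2R+1)T}.\tag{5}$$

Since $q\le2Tk$ and $b=O(\sqrt m\log^3m)$, this gives the stated bounds on $\log n$. The views are found by testing at most $q^{4b}\le n$ candidates, and each table entry is computed in time polynomial in $\log n$. The running time is therefore $n^{O(1)}$.

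Suppose that the conclusion of Lemma 5 holds. If $\varphi$ is satisfiable, then $\omega(\Pi^*)=RT$. By Lemma 1, inequality (5) and $q^T\ge9$,

$$spread(\Pi^*)\ge\frac{nq^{2RT}}3\ge\frac{n^2}{9q^T}\ge\frac{n^2}{q^{2T}}\ge n^{2-1/R}.$$

If $\varphi$ is unsatisfiable, every nonempty $\Pi$ has

$$spread(\Pi)\le nq^{60T}\le n^{1+30/R},$$

and the empty set has spread zero. QED

**Proof of Theorem 2:** Suppose that an algorithm has ratio $n^{1-\varepsilon}$ on the constructed databases, where $\varepsilon>31/R$. Run it three times, and declare $\varphi$ satisfiable if some returned subset has spread greater than $n^{1+30/R}$. Since

$$n^{2-1/R}/n^{1-\varepsilon}>n^{1+30/R},$$

the answer is wrong with probability at most $0.1+1/27<1/3$.

(a) We may assume $\eta\le1$. Choose a constant $R>31/\varepsilon$. Then $\log L=O(\log n)=O(\sqrt m\log^4m)$, so the procedure takes time $2^{O(m^{1-\eta/2}\log^8m)}$. This contradicts the hypothesis.

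(b) Choose $R=\lceil(\log m)/4\rceil$. Then $\log n=O(m^{3/4}\log^6m)$. For large $m$ we have $\log\log n\le\log m\le4R$, so $\varepsilon=125/\log\log n$ exceeds $31/R$. A polynomial-time algorithm would decide 3SAT in randomized time $2^{O(m^{3/4}\log^6m)}$, again contradicting the hypothesis. QED

**Proof of Corollary 1:** Set $K=q$. If there are fewer than $q$ views, then $\varphi$ is unsatisfiable and we answer directly. Otherwise, the set $\Pi^*$ of Lemma 5(i) meets each of the three constraints, while the bound for unsatisfiable formulas holds for all subsets. The proof of Theorem 2 now applies.

For the algorithm under $|\Pi|\ge K$, start the proof of Theorem 1 from an optimal feasible subset. The agreement set obtained contains that subset, and so is feasible. It suffices to examine the agreement sets with at least $K$ features. These include the full feature set, which also covers the case of optimum zero. QED

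**Proof of Corollary 2:** Give every feature the domain $\{0,1\}\times F^{2d}$. Let $\theta_P$ denote the surrogate distribution, and let $c(x)$ be the count of the class of a potential transaction $x$. The measure $M_3$ sums

$$|\theta_P(x)c(y)-\theta_P(y)c(x)|$$

over pairs whose classes occur in the database. The measure $M_2$ first divides each count by $n$ times the number of potential transactions in its class.

The uniform surrogate is constant. When $|\Pi|=K$, every class contains the same number of potential transactions, and that number does not depend on $\Pi$. Each measure is therefore a fixed positive multiple of spread on the feasible subsets, and Corollary 1 applies. QED

### VI. Proof of Theorem 3

Notation in this part is local. We reduce from the W[1]-complete problem of deciding whether a simple graph on $\nu$ vertices has a clique of size $s$. We may assume $s\ge5$. Put $\ell=\binom s2$ and $r=s+\ell+1$.

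Let $q$ be the least power of two satisfying

$$q^r\ge\nu,\qquad q>4r^2,\qquad\delta(2q^r)\le\frac1{2r+2},$$

and large enough that the algorithm's guarantee applies to $n=2q^r$. The assumptions on $\delta$ imply that $q^r$ is at most $\nu$ times a computable function of $s$. Identify the vertices with distinct polynomials of degree less than $r$ over the field $F$ of order $q$.

Let $\Omega=F\times F^s$. There is one feature $f=(i,j,u,w)$ for each $1\le i<j\le s$ and each ordered pair $(u,w)$ of adjacent vertices. We say that $f$ assigns $u$ to index $i$ and $w$ to index $j$. Put

$$\Omega_f=\{(a,z)\in\Omega:z_i=u(a),\ z_j=w(a)\}.$$

The transactions are the triples $(o,\gamma,e)\in\Omega\times F^\ell\times\{0,1\}$, where the coordinates of $\gamma$ are indexed by pairs $i<j$. Thus $n=2q^r$. Feature $f$ has value $(o,\gamma_{ij},0)$ if $o\in\Omega_f$, and $(o,\gamma_{ij},e)$ otherwise.

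Let a nonempty $\Pi$ use $c$ distinct index pairs, and put $\tau=|\bigcap_{f\in\Pi}\Omega_f|$. There are $\tau q^c$ classes of count $2q^{\ell-c}$ and $2(|\Omega|-\tau)q^c$ classes of count $q^{\ell-c}$. Hence $spread(\Pi)=2\tau(|\Omega|-\tau)q^{\ell+c}$. Since $\tau\le|\Omega|/2$,

$$\tau q^{c+r}\le spread(\Pi)\le2\tau q^{c+r}.$$

A clique gives a set with $c=\ell$ and $\tau=q$, so in that case $OPT\ge q^{\ell+r+1}$.

Suppose there is no clique. There are two cases.

- If $c=\ell$, some index is assigned two different vertices. Their polynomials agree at fewer than $r$ values of $a$, and each $a$ determines all of $z$. So $\tau<r$.
- If $c<\ell$, let $p$ be the number of unused indices. Then $\tau\le q^{p+1}$, while $\ell-c\ge\max(1,p(s-1)/2)\ge p+1$. So $\tau q^c\le q^\ell$.

In both cases $spread(\Pi)\le2rq^{\ell+r}$.

The optima with and without a clique therefore differ by a factor of at least $q/(2r)$. Since $n\le q^{r+1}$, we have

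$$n^{\delta(n)}\le\sqrt q<q/(2r).$$

The assumed algorithm thus decides whether the clique exists, in time bounded by a computable function of $s$ times a fixed polynomial in $\nu$. Hence FPT $=$ W[1]. QED
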